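# Price Competition in Congested Markets with Heterogeneous Users: A Tight Two-Thirds Welfare Bound Under Concave Demand

Claude

*Autonomous unpublished manuscript*

**Abstract**—We study price competition among any number of network service providers (NSPs) whose users differ in their valuation of quality of service (QoS). Each NSP has its own differentiable, concave, non-increasing QoS function, subject to a non-degeneracy condition that makes demand single-valued. Our main result assumes that the density of valuations is non-decreasing, i.e., that demand is concave, as it is for uniform valuations. We prove that every pure Nash equilibrium then achieves at least 2/3 of the maximum social welfare, and that this constant cannot be improved. Earlier bounds of this kind require all users to be equally sensitive to congestion. For any continuous positive density on an interval $[0,\beta]$, we show that welfare at a pure equilibrium is at least 1/6 of the revenue of a cartel. If the hazard rate is non-decreasing, it is also at least $1/(6e)$ of the maximum welfare. Finally, under concave demand we prove a smaller constant bound for all mixed and coarse correlated equilibria, which always exist.

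## I. Introduction

The QoS that a wireless NSP delivers depends on its spectrum, its spectrum sharing scheme, and the number of users it serves. Prices therefore determine both who is served and how congested each network becomes. It is natural to ask how much value is lost when competing NSPs set these prices.

Ren, Park, and van der Schaar [1] modeled a femtocell market in which a user with valuation $\alpha$ obtains utility $\alpha q-p$ from QoS $q$ at price $p$. They considered one uncongested incumbent and one congested entrant. Since demand is defined only implicitly, they turned from price competition to market share competition. They left multiple NSPs, general QoS functions for the incumbents, and social welfare to future work. They also noted that the efficiency analysis of Acemoglu and Ozdaglar [2] assumes that all users value QoS equally.

That assumption matters. With equal sensitivities, all active NSPs offer the same sum of price and congestion cost, and social welfare is concave in the market shares. With heterogeneous valuations, users sort themselves across QoS levels, and a planner may rank the NSPs differently from the market. Welfare need not be concave. Moreover, an NSP prices congestion according to its marginal subscribers, although all of its subscribers bear the cost.

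In this paper, we bound the welfare loss for the user model of [1], with any number of NSPs and concave QoS functions. Under Assumptions 1 and 2 below, we prove three results.

1. If the density of valuations is non-decreasing, every pure price equilibrium achieves at least 2/3 of the maximum welfare (Theorem 1). An uncongested monopolist already approaches this ratio. Thus, within this class, congestion and competition add nothing to the worst-case loss.
2. Without any shape restriction on the density, welfare at a pure equilibrium is at least 1/6 of the largest total revenue. With a non-decreasing hazard rate, it is at least $1/(6e)$ of the maximum welfare (Theorem 2).
3. If the density is non-decreasing, every coarse correlated equilibrium achieves at least 1/320 of the maximum welfare in expectation (Theorem 3).

Only the first constant is claimed to be tight.

Section II discusses earlier work, and Section III gives the model. Section IV analyzes subscription and pricing, and Section V presents the welfare bounds. Section VI applies them to entry and technology selection, and Section VII concludes. Proofs are in the appendices.

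## II. Related Work

The closest results concern users with a common sensitivity to delay. For inelastic demand and convex latencies, [2] proved a tight efficiency bound of $2\sqrt2-2$ for pure equilibria, which improves to 5/6 when latencies vanish at zero load. For concave elastic demand, [3] obtained a constant bound, and [4] and [5] obtained the tight bound 2/3. There, users differ in their value for access, but all suffer the same monetary loss from a given delay. Theorem 1 is the counterpart of that result for users who differ in their valuation of QoS. Neither model contains the other. Capacity investment with a common delay sensitivity was studied in [6], [7].

Competition for users with different sensitivities was studied in [8]–[12], with an emphasis on the structure of equilibria and the viability of service classes. Recently, [13] characterized user equilibria with heterogeneous valuations through optimal transport. Without congestion, [14] showed that the loss from price competition can grow with the number of buyer types, so some restriction on valuations is needed. We are not aware of an earlier worst-case welfare bound for price competition among arbitrarily many congested providers with heterogeneous valuations of QoS.

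We use several existing ideas. The gap between marginal and average valuations of quality is due to Spence [15]. Slicing the market into QoS layers follows the upgrades approach of [16]. The electrical analogy for pricing games was used in [5]. The proofs of Theorems 2 and 3 sum unilateral deviations, as in [17].

## III. Model

### A. NSPs

There are $n\ge1$ NSPs $\mathcal S_1,\dots,\mathcal S_n$. NSP $\mathcal S_i$ charges a price $p_i\ge0$. If a fraction $\lambda_i$ of the users subscribe to it, it provides QoS $q_i=g_i(\lambda_i)$ and earns revenue $R_i=p_i\lambda_i$. We write $\bar q_i=g_i(0)$.

*Assumption 1:* Each $g_i:[0,1]\to\mathbb R$ is concave, non-increasing, and continuously differentiable, with $\bar q_i>0$. If $g_i$ and $g_j$, $i\ne j$, are both constant near $0$, then $\bar q_i\neq\bar q_j$.

### B. Users

There is a unit mass of users. A user with valuation $\alpha$ obtains $\alpha q_i-p_i$ from $\mathcal S_i$, and zero from not subscribing.

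*Assumption 2:* Valuations lie in $[0,\beta]$ and have distribution function $F$, with a density $f$ that is continuous and positive on $[0,\beta]$.

Let $P(x)=F^{-1}(1-x)$ for $x\in[0,1]$ and $P(x)=0$ for $x>1$. Define
$$U(x)=\int_0^xP(y)\,dy,\qquad V(\alpha)=\int_0^\alpha yf(y)\,dy .$$
The function $U$ is concave and non-decreasing on $[0,\infty)$. Given a share vector $\lambda$, define for each QoS level $s>0$
$$\Lambda(s)=\sum_{j:\,q_j\ge s}\lambda_j,\qquad \theta(s)=P(\Lambda(s)).$$

Social welfare is the sum of user utilities and NSP revenues. For given shares, it is largest when higher valuations are matched with higher QoS, and no user should receive negative QoS. The users who receive QoS at least $s$ are then those with $\alpha\ge\theta(s)$, and welfare equals
$$W(\lambda)=\int_0^\infty U(\Lambda(s))\,ds. \tag{1}$$
Let $W^*$ be the maximum of (1) over all $\lambda\ge0$ with $\sum_i\lambda_i\le1$. We fix a maximizer $\lambda^*$ with $q_i^*=g_i(\lambda_i^*)>0$ for all $i$. This is possible because an NSP with non-positive QoS can be emptied without changing (1).

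### C. Remarks

*Remark 1 (QoS functions):* Assumption 1 covers the constant and linearly-degrading QoS functions of [1]. Different QoS functions may cross. They may also fall below zero, which models NSPs with small capacity. The last condition only excludes ties between uncongested NSPs, where demand would not be single-valued.

*Remark 2 (Concave demand):* The density $f$ is non-decreasing exactly when the demand curve $1-F$ is concave on $[0,\beta]$. We impose this condition only where it is stated.

## IV. User Subscription and Price Competition

### A. User Subscription

*Definition 1:* A share vector $\lambda$ is a *subscription equilibrium* at prices $p$ if it results from every user choosing a best option, given the QoS levels $q_i=g_i(\lambda_i)$.

**Proposition 1.** *For every $p\ge0$, there is a unique subscription equilibrium, and it is continuous in $p$. Its social welfare is given by (1). Moreover, for every $j$,*
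$$p_j\ \ge\ H(q_j),\qquad\text{where } H(q)=\int_0^{q}\theta(s)\,ds, \tag{2}$$
*with equality if $\lambda_j>0$.*

*Proof:* See Appendix A. □

### B. Price Competition

*Definition 2:* A price vector is a *pure Nash equilibrium* (NE) if no NSP can increase its revenue by changing its own price, with revenues evaluated at the subscription equilibrium. A distribution over price vectors is a *coarse correlated equilibrium* if no NSP can increase its expected revenue by switching to a fixed price.

Revenues are continuous, and prices above $\beta\bar q_i$ earn nothing. Hence a mixed NE always exists [18], and it is a coarse correlated equilibrium. We do not claim that a pure NE always exists. For the duopoly of [1], the following condition is sufficient.

**Proposition 2.** *Let valuations be uniform, $n=2$, $g_1\equiv q_1$, and $g_2(\lambda)=\bar q_2-c\lambda$ with $0\le c<\bar q_2<q_1$. If $c\le q_1-\bar q_2$, then a pure NE exists.*

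*Proof:* See Appendix B. □

Now consider a pure NE of any market. Appendix C shows that all prices and shares are positive and that some users do not subscribe. Thus $H$ is strictly increasing, and by (2) prices and QoS levels are ordered in the same way. Index the NSPs by decreasing price, *breaking ties by decreasing share*. Put $p_{n+1}=q_{n+1}=0$, $\theta_0=\beta$, and
$$\Lambda_k=\sum_{j\le k}\lambda_j,\quad \theta_k=P(\Lambda_k),\quad b_k=-g_k'(\lambda_k),\quad \kappa_k=\lambda_kb_k,\quad \rho_k=\frac{q_k-q_{k+1}}{\theta_kf(\theta_k)}.$$
Write $x\parallel y=xy/(x+y)$, with $0\parallel0=0$, and define
$$z_n=\rho_n,\qquad z_k=\rho_k+(b_{k+1}\parallel z_{k+1}).$$
The number $z_k$ is the resistance of a ladder circuit. It measures how hard it is for $\mathcal S_k$ to attract users from cheaper options, given that cheaper NSPs improve as they lose subscribers.

**Lemma 1.** *At a pure NE, the following hold.*

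*(a) For every $j$, either $p_j\ge\theta_{j-1}\kappa_j$ or $p_j\ge\theta_j(\kappa_j+\lambda_jz_j)$.*

*(b) If $k$ is the last index with $p_k=p_i$, then $\theta_k\kappa_i\le p_i\le\theta_kq_i$ and*
$$p_i\le\max\{\kappa_iP(\Lambda_k-\lambda_i),\ \theta_k(\kappa_i+\lambda_iz_k)\}.$$
*In particular, $\kappa_i\le q_i$.*

*Proof:* See Appendix C. □

## V. Social Welfare

### A. Concave Demand

**Theorem 1.** *Suppose that $f$ is non-decreasing on $[0,\beta]$. Then the social welfare $W$ at every pure NE satisfies*
$$W\ge\tfrac23\,W^*.$$
*No larger constant is valid for all such markets.*

The proof rests on three lemmas. The first charges the welfare loss to individual NSPs. It does not require concave demand, and it allows the optimum to rank the NSPs in any order.

**Lemma 2.** *At a pure NE, $W^*-W\le\sum_iG_i$. Here $G_i=\beta\lambda_iq_i/4$ if $\lambda_i^*\le\lambda_i$, and otherwise*
$$G_i=\Big(1-\frac{\kappa_i}{q_i}\Big)\int_0^{q_i^*}\big[U(\Lambda(s)+\lambda_i^*-\lambda_i)-U(\Lambda(s))\big]\,ds .$$

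*Proof:* See Appendix D. □

The second lemma limits market power. Cheaper rivals whose QoS is very sensitive to load would make $z_k$ large, but such rivals would want to raise their own prices. Let $w(\alpha,\theta)=(\alpha+\theta)^2/(4\alpha)$ and
$$E_k=\int_0^{q_k}w(\theta_k,\theta(s))\Big[V(\theta_k)-\tfrac12V(\theta(s))\Big]ds .$$

**Lemma 3.** *If $f$ is non-decreasing, then at a pure NE, for every $k$,*
$$z_kV(\theta_k)^2\le E_k\qquad\text{and}\qquad \tfrac12p_kV(\theta_k)\le E_k .$$

*Proof:* See Appendix E. □

The third lemma bounds the loss charged to an NSP that serves too few users. Let
$$\chi(\alpha,\theta)=\frac\alpha2-\frac{(\alpha-\theta)^2}{4\alpha}.$$

**Lemma 4.** *If $f$ is non-decreasing, then at a pure NE, every NSP with $\lambda_i^*>\lambda_i$ satisfies*
$$G_i\le\lambda_i\int_0^{q_i}\chi(\theta(q_i),\theta(s))\,ds .$$

*Proof:* See Appendix F. □

The term $\alpha/2$ in $\chi$ charges at most half of the welfare of the NSP's own subscribers. The negative term leaves enough room for the NSPs that serve too many users. Appendix G verifies this in each QoS layer and completes the proof of Theorem 1.

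### B. General Distributions of Valuations

Without concave demand, we use large price changes instead of first-order conditions. A price change can move rivals' shares in either direction. The next lemma bounds their combined effect.

**Lemma 5.** *Let $\lambda$ be the subscription equilibrium at arbitrary prices $p$, and let $M(s)=\sum_{j:\,\bar q_j\ge s}\lambda_j$. Suppose that $\mathcal S_i$ alone changes its price to $\tilde p_i$ and obtains share $\tilde\lambda_i$ and QoS $\tilde q_i$. Then:*

*(a) $\displaystyle \tilde p_i\ge\int_0^{\tilde q_i}P(\tilde\lambda_i+M(s))\,ds$;*

*(b) $\tilde\lambda_i$ is at least the mass of its former subscribers who strictly prefer $(\tilde q_i,\tilde p_i)$ to $(q_i,p_i)$.*

**Theorem 2.** *Let $R^*$ be the maximum total revenue over all price vectors. Every pure NE satisfies $W\ge R^*/6$. If the hazard rate $f/(1-F)$ is non-decreasing, then also $W\ge W^*/(6e)$.*

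*Proof:* See Appendix H for both statements. □

The hazard rate condition covers all log-concave densities, including decreasing ones such as the truncated exponential.

### C. Randomized Prices

The next result applies whether or not a pure NE exists. Its constant is independent of $n$ and of the QoS functions, and we have not optimized it.

**Theorem 3.** *If $f$ is non-decreasing, then every coarse correlated equilibrium satisfies $\mathbb E[W]\ge W^*/320$.*

*Proof:* See Appendix I. □

## VI. Entry and Technology Selection

In [1], a spectrum sharing scheme determines an NSP's QoS function and is chosen before prices. Our bounds hold for every outcome of that stage that satisfies Assumption 1. Adding an NSP or raising a QoS function cannot reduce $W^*$, so Theorem 1 has the following consequence.

**Corollary 1.** *Let $f$ be non-decreasing. Suppose that NSPs enter or adopt technologies with pointwise higher QoS, and that the new market satisfies Assumption 1. Then every pure NE of the new market achieves at least 2/3 of the maximum welfare of the old market.*

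These statements concern welfare before deployment costs. They do not imply that entry decisions are efficient. A lone entrant whose fixed cost slightly exceeds its monopoly revenue stays out, although its entry would create positive net welfare.

## VII. Conclusion

With concave QoS functions and concave demand, pure price equilibria retain two thirds of the maximum social welfare even when users value QoS differently, and this bound is tight. Smaller constants hold for pure equilibria under a non-decreasing hazard rate, and for randomized prices under concave demand. The exact constants in these two cases remain open. For uniform valuations alone, the worst-case ratio over pure equilibria lies between 2/3 and the monopoly value 3/4.

## Appendix A: Proof of Proposition 1

Given $(q,p)$, the share vectors generated by optimal choices form a non-empty convex set, which has a closed graph in $(q,p)$. Kakutani's theorem gives existence. Continuity follows from the closed graph once uniqueness is shown.

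Let $\lambda$ and $\tilde\lambda$ be two equilibria, and let $D=\{j:\tilde q_j>q_j\}$. A user with $\alpha>0$ who chooses an NSP in $D$ under $\lambda$ strictly prefers it under $\tilde\lambda$ to every option outside $D$. Hence $\sum_D\tilde\lambda_j\ge\sum_D\lambda_j$. But $\tilde\lambda_j<\lambda_j$ for $j\in D$, so $D$ is empty. By symmetry, $\tilde q=q$.

Two distinct offers $(q_j,p_j)$ tie for at most one valuation. Thus each offer other than $(0,0)$ has the same total share in both equilibria. If $\lambda_j\ne\tilde\lambda_j$, concavity makes $g_j$ constant near $0$, with $\bar q_j=q_j>0$. Another NSP with the same offer must then also have two different shares, contrary to Assumption 1.

At the equilibrium, every $q_j$ is non-negative, and the chosen QoS is non-decreasing in $\alpha$. This gives (1). It also shows that the utility of a user with valuation $\alpha$ is $u(\alpha)=\int_0^\infty(\alpha-\theta(s))^+ds$. Therefore $\max_{\alpha\in[0,\beta]}[\alpha q-u(\alpha)]=H(q)$, attained at $\alpha=\theta(q)$ when $q>0$. Since $p_j\ge\alpha q_j-u(\alpha)$ for all $\alpha$, with equality for subscribers of $\mathcal S_j$, (2) follows. ∎

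## Appendix B: Proof of Proposition 2

Scale so that $\beta=1$, and write $g=g_2$. We show that each NSP's price is strictly decreasing in its own positive share, and that its revenue is quasi-concave in that share. A zero share stays zero at higher prices. Revenues are then continuous and quasi-concave in own prices, so a pure NE exists [18].

Fix $p_1$. By (2), if $\lambda_2>0$, then
$$p_2=g(\lambda_2)\min\Big\{1-\lambda_2,\ \frac{p_1-\lambda_2(q_1-g(\lambda_2))}{q_1}\Big\}.$$
This is strictly decreasing where it is non-negative. There, $\lambda_2p_2$ is a product of three non-negative concave functions and is quasi-concave.

Fix $p_2$, and extend $g$ linearly to negative arguments. Let $y(\lambda_1)\le1$ solve $\lambda_1=1-y-p_2/g(y)$. Then $y$ is concave, $-1\le y'<0$, and (2) gives $\lambda_2=y^+$.

Where $y\le0$, we have $p_1=q_1(1-\lambda_1)$. Where $y\ge0$,
$$p_1=q_1(1-\lambda_1)-yg(y)=p_2+(1-\lambda_1)\delta,\qquad \delta=q_1-\bar q_2+cy .$$
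Both expressions are strictly decreasing in $\lambda_1$. In the second region, $\delta\ge c\ge|\delta'|$ and $\delta''\le0$, so
$$(\lambda_1p_1)''=-2\delta+2(1-2\lambda_1)\delta'+\lambda_1(1-\lambda_1)\delta''\le0 .$$
Revenue is also concave in the first region, and its slope drops at $y=0$. Hence it is concave in $\lambda_1$. ∎

## Appendix C: Proof of Lemma 1

*Positivity.* An NSP with a positive share and zero price would gain from a small price increase, by continuity. So all subscribers pay positive prices, some users do not subscribe, and $H(q)>0$ for $q>0$.

Suppose that $\lambda_i=0$, and let $\mathcal S_i$ lower its price to a value in $(0,H(\bar q_i))$. If its share remained zero, the new subscription equilibrium would also be one at the old prices. It would then equal $\lambda$, contrary to (2). So $\mathcal S_i$ would gain, and all shares must be positive.

*Sensitivity of demand.* For now, break ties in price arbitrarily, and define $\Lambda_k,\theta_k,\rho_k,z_k$ for that order. By (2),
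$$\frac{p_k-p_{k+1}}{P(\Lambda_k)}=g_k(\lambda_k)-g_{k+1}(\lambda_{k+1}),\qquad k=1,\dots,n, \tag{3}$$
where $g_{n+1}\equiv0$. Conversely, if prices are in this order, a solution of (3) with positive shares and $\Lambda_n<1$ is the subscription equilibrium.

The Jacobian of (3) in $(\Lambda_1,\dots,\Lambda_n)$ is the symmetric matrix with quadratic form
$$\sum_k\rho_kx_k^2+\sum_kb_k(x_k-x_{k-1})^2,\qquad x_0=0 .$$
At the end of each group of equal prices, $\rho_k>0$. Within a group, at most one $b_k$ vanishes, by Assumption 1. So the form is positive definite, and the implicit function theorem applies.

Fix $i$. For the local solution of (3), let $x_k=-\partial\Lambda_k/\partial p_i$ and $y_k=x_k-x_{k-1}$. With $b_{n+1}y_{n+1}=0$,
$$\rho_kx_k+b_ky_k-b_{k+1}y_{k+1}=\begin{cases}1/\theta_i,&k=i,\\-1/\theta_{i-1},&k=i-1,\\0,&\text{otherwise.}\end{cases} \tag{4}$$

We claim that $\rho_kx_k-b_{k+1}y_{k+1}=z_kx_k$ for $k\ge i$. This is clear for $k=n$. If it holds for $k+1$, then (4) gives $z_{k+1}(x_k+y_{k+1})+b_{k+1}y_{k+1}=0$. Hence $-b_{k+1}y_{k+1}=(b_{k+1}\parallel z_{k+1})x_k$, which proves it for $k$.

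Put $m_1=\theta_{i-1}b_i$ and $m_2=\theta_i(b_i+z_i)$. Equation (4) for $k=i$ becomes
$$m_2y_i=1-\theta_iz_ix_{i-1}.$$
Multiplying (4) by $x_k$ and summing over $k<i$ gives
$$x_{i-1}(m_1y_i-1)=\theta_{i-1}\sum_{k<i}(\rho_kx_k^2+b_ky_k^2)\ge0 .$$
If $x_{i-1}>0$, then $m_2y_i\le1\le m_1y_i$. If $x_{i-1}<0$, both inequalities are reversed. If $x_{i-1}=0$, then $m_2y_i=1$. In all cases $y_i>0$, and $1/y_i$ lies between $m_1$ and $m_2$.

A small increase in $p_i$ preserves the order if $i$ is first in its group. A small decrease preserves it if $i$ is last. The corresponding one-sided derivative of revenue is $\lambda_i-p_iy_i$. Therefore
$$p_i\ge\lambda_i\min\{m_1,m_2\}\ \text{ if $i$ is first},\qquad p_i\le\lambda_i\max\{m_1,m_2\}\ \text{ if $i$ is last}. \tag{5}$$

*Parts (a) and (b).* Return to the order that breaks ties by decreasing share. If $j$ is first in its group, (5) gives (a). Otherwise, let $l$ be first in that group, and apply (5) with $j$ moved to the front. Since $\lambda_j\le\lambda_l$,
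$$p_j\ge\kappa_jP(\Lambda_{l-1}+\lambda_j)\ge\kappa_j\theta_{j-1}.$$

For (b), move $i$ to the end of its group, which changes neither $\theta_k$ nor $z_k$, and apply (5). Finally, $p_i\ge\theta_k\kappa_i$ follows from (a), and $p_i\le\theta_kq_i$ follows from (2). ∎

## Appendix D: Proof of Lemma 2

For a function $Y\ge0$, write $\mathcal W(Y)=\int_0^\infty U(Y(s))\,ds$. Let $X_i=\lambda_i\mathbf 1_{(0,q_i]}$ and $X_i^*=\lambda_i^*\mathbf 1_{(0,q_i^*]}$.

Suppose that $x=\lambda_i^*-\lambda_i>0$. Put $D_i=x\mathbf 1_{(0,q_i^*]}$ and $\epsilon_i=\kappa_i/q_i\in[0,1]$. We claim that, for every non-increasing $Y\ge0$ with bounded support,
$$\mathcal W(Y+X_i^*)\le\epsilon_i\mathcal W(Y+X_i)+(1-\epsilon_i)\mathcal W(Y+X_i+D_i). \tag{6}$$
Let $m=P(Y(q_i^*)+\lambda_i)$. Passing from $X_i$ to $X_i+D_i$ gains an amount $\Gamma\le xq_i^*m$. Passing from there to $X_i^*$ removes mass $\lambda_i$ from the layers $(q_i^*,q_i]$, and loses at least $\lambda_i(q_i-q_i^*)m$. Concavity gives $q_i-q_i^*\ge b_ix$, so the loss is at least $\kappa_ixm\ge\epsilon_i\Gamma$. This proves (6).

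If $\lambda_j^*\le\lambda_j$, then $X_j^*\le X_j+T_j$, where $T_j=\lambda_j^*\mathbf 1_{(q_j,q_j^*]}$. Moreover,
$$\int T_j\le b_j\lambda_j^*(\lambda_j-\lambda_j^*)\le\lambda_j\kappa_j/4\le\lambda_jq_j/4 .$$

Starting from $W^*=\mathcal W(\sum_iX_i^*)$, apply (6) successively to all $i$ with $\lambda_i^*>\lambda_i$. The background $Y$ is non-increasing at every step. Then replace each remaining $X_j^*$ by $X_j+T_j$. We obtain
$$W^*\le\mathbb E\,\mathcal W\Big(\Lambda+\sum_i\xi_iD_i+\sum_jT_j\Big),$$
where the $\xi_i$ are independent Bernoulli variables with means $1-\epsilon_i$. The lemma follows because $y\mapsto U(\Lambda(s)+y)-U(\Lambda(s))$ is subadditive and at most $\beta y$. ∎

## Appendix E: Proof of Lemma 3

Since $f$ is non-decreasing,
$$V(\alpha)\le\tfrac12\alpha^2f(\alpha),\qquad P(\Lambda_k-y)\le\theta_k+\frac{y}{f(\theta_k)}\quad(0\le y\le\Lambda_k). \tag{7}$$
For $\alpha\ge\theta$, the function $w(\alpha,\theta)$ is non-decreasing in $\alpha$ and at least $\max\{\theta,(\alpha+\theta)/4\}$. Together with (2), this gives $E_k\ge p_kV(\theta_k)/2$.

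We prove the bound on $z_k$ by downward induction. The layers $(q_{k+1},q_k]$ contribute $(q_k-q_{k+1})\theta_kV(\theta_k)/2$ to $E_k$. By (7), this is at least $\rho_kV(\theta_k)^2$, which settles $k=n$.

For $k<n$, let $j=k+1$. Drop the index $j$ from $p,\lambda,b,z$, and put $V_j=V(\theta_j)$ and $\Delta=V(\theta_k)-V_j$. It remains to prove
$$(b\parallel z)(V_j+\Delta)^2\le E',\qquad E'=\int_0^{q_j}w(\theta_k,\theta(s))\Big[V_j+\Delta-\tfrac12V(\theta(s))\Big]ds. \tag{8}$$

The properties of $w$ give $E'\ge E_j+p\Delta$. By the Cauchy–Schwarz inequality, $(b'\parallel z')(V_j+\Delta)^2\le z'V_j^2+b'\Delta^2$. Hence (8) holds if there are $b',z'\ge0$ with
$$b\parallel z\le b'\parallel z',\qquad z'V_j^2\le E_j,\qquad b'\Delta\le p. \tag{9}$$
Let $\sigma=\lambda/(2\theta_jf(\theta_j))$ and $h=p/(\theta_j\lambda)$. We have $\Delta\le\lambda\theta_k$, and (7) gives $\Delta\le\lambda\theta_j(1+\sigma)$. By Lemma 1(a), one of the following cases applies.

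*Case 1 ($p\ge\theta_k\lambda b$):* Take $b'=b$ and $z'=z$ in (9).

*Case 2 ($b+z\le h$ and $\sigma\le1/2$):* Take $z'=\max\{z,\sigma h\}$ and $b'=h-z'$. Since $y(h-y)$ increases on $[0,h/2]$,
$$b\parallel z\le z(h-z)/h\le b'\parallel z'.$$
By (7), $\sigma hV_j^2\le pV_j/4\le E_j$, so the induction hypothesis gives $z'V_j^2\le E_j$. Finally, $b'\Delta\le p(1-\sigma)(1+\sigma)\le p$. Thus (9) holds.

*Case 3 ($b+z\le h$ and $\sigma>1/2$):* Here $b\parallel z\le h/4$, and (7) gives $2V_j\le\lambda\theta_j$. Since $(V_j+\Delta)^2\le(\Delta+2V_j)(\Delta+V_j/2)$,
$$(b\parallel z)(V_j+\Delta)^2\le\frac{p(\theta_k+\theta_j)}{4\theta_j}\Big(\Delta+\frac{V_j}2\Big).$$
Write $p=\int_0^{q_j}\theta(s)\,ds$. For $s\le q_j$, we have $V(\theta(s))\le V_j$ and
$$\frac{\theta(s)(\theta_k+\theta_j)}{4\theta_j}\le\frac{\theta_k+\theta(s)}4\le w(\theta_k,\theta(s)).$$
This proves (8). ∎

## Appendix F: Proof of Lemma 4

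Let $k$ be the last index with $p_k=p_i$, so that $\theta(q_i)=\theta_k$. Drop the index $i$, and put $V_k=V(\theta_k)$. For $u\in(0,1]$, define
$$t(u)=\frac{\theta(uq)}{\theta_k},\qquad v(u)=\frac{V(\theta(uq))}{V_k}.$$
The function $t$ is non-decreasing with values in $(0,1]$. Since $V(\alpha)/\alpha^2=\int_0^1yf(\alpha y)\,dy$ is non-decreasing, $v\le t^2$ and $v/t$ is non-decreasing. Let
$$\tau=\int_0^1t,\qquad a=\int_0^1\frac{(1+t)^2}4\Big(1-\frac v2\Big),\qquad \gamma=\int_0^1\Big[\frac12-\frac{(1-t)^2}4\Big].$$
Then $p=\tau\theta_kq$, $E_k=a\theta_kqV_k$, and $\gamma\ge(1+\tau)/4\ge\tau/2$. We must show that $G\le\gamma\lambda\theta_kq$.

*Step 1: The markup.* Let $L=1-\theta_k\kappa/p\in[0,1]$, so that $\kappa/q=(1-L)\tau$. By Lemma 1(b) and (7), either $Lp\le\theta_k\lambda z_k$ or
$$Lp\le\frac{\kappa\lambda}{f(\theta_k)}\le\frac{p\lambda}{\theta_kf(\theta_k)}\le\frac{\theta_k\lambda p}{2V_k}.$$
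In both cases, Lemma 3 gives $Lp\le\theta_k\lambda E_k/V_k^2$. Equivalently,
$$L\tau V_k\le a\lambda\theta_k. \tag{10}$$

*Step 2: The gain from expansion.* Let $x=\lambda^*-\lambda$ and $d=1-q^*/q\in[0,1)$. Concavity gives $d\ge(1-L)\tau x/\lambda$. Define $\omega,r\in(0,1]$ and $\eta$ by
$$\int_0^{1-d}t=\omega\tau,\qquad\int_0^{1-d}v=r\omega\tau,\qquad \eta=\frac1{\lambda\theta_kq}\int_0^{q^*}[U(\Lambda(s)+x)-U(\Lambda(s))]\,ds .$$
The last integrand is at most $x\theta(s)$, so $(1-L)\eta\le d\omega$. It is also at most $V(\theta(s))$, so (10) gives $L\eta\le ar\omega$. Since $1-\kappa/q=L+(1-L)(1-\tau)$,
$$\frac G{\lambda\theta_kq}\le\omega\,[ar+(1-\tau)d].$$
Now $r\le t(1-d)$ because $v\le t^2$. Monotonicity of $t$ then gives $(1-\omega)\tau=\int_{1-d}^1t\ge d\max\{\tau,r\}$. Hence
$$\frac G{\lambda\theta_kq}\le\omega A+\omega(1-\omega)B,\qquad A=ar,\quad B=\frac{\tau(1-\tau)}{\max\{\tau,r\}}. \tag{11}$$

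*Step 3: Bounds on $A$ and $B$.* For $0\le t\le1$ and $0\le v\le t^2$,
$$\frac{(1+t)^2}4\Big(1-\frac v2\Big)+\frac{v-t}2\le\frac12-\frac{(1-t)^2}4 .$$
Indeed, the left side is non-decreasing in $v$. At $v=t^2$, it equals
$$\tfrac12-\tfrac12(1-t)^2(1+t)+\tfrac14(1-t)^2(1-t^2/2).$$
Since $v/t$ is non-decreasing, $\int_0^1v\ge r\tau$. Integration therefore gives $a\le\gamma+\tau(1-r)/2$, and
$$A\le r\gamma+\tfrac12\tau r(1-r)\le\gamma .$$
Using $\gamma\ge(1+\tau)/4$ and $4-9r+6r^2>0$, we also get
$$4\gamma-3A\ge1-\frac{3r}4+\frac\tau4(4-9r+6r^2)\ge1-\frac{3r}4\ge B .$$
The last inequality is immediate if $r\le\tau$. For $r\in[\tau,1]$, the function $3r/4+\tau(1-\tau)/r$ is convex and at most $1$ at both endpoints.

Thus (11) is at most $\omega A+\omega(1-\omega)(4\gamma-3A)$, which is affine in $A\in[0,\gamma]$. Its endpoint values are $4\gamma\omega(1-\omega)$ and $\gamma\omega(2-\omega)$. Both are at most $\gamma$. ∎

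## Appendix G: Proof of Theorem 1

*The bound.* Let $\psi(\alpha,\theta)=\max\{\beta/4,\chi(\alpha,\theta)\}$, which is non-decreasing in $\alpha$. Subscribers of $\mathcal S_i$ have valuations at least $\theta(q_i)$. Hence Lemmas 2 and 4 give
$$W^*-W\le\int_0^\infty\sum_{i:\,q_i\ge s}\lambda_i\psi(\theta(q_i),\theta(s))\,ds\le\int_0^\infty\!\!\int_{\theta(s)}^\beta\psi(\alpha,\theta(s))f(\alpha)\,d\alpha\,ds .$$
Since $W=\int_0^\infty\int_{\theta(s)}^\beta\alpha f(\alpha)\,d\alpha\,ds$, the bound $W^*-W\le W/2$ follows if, for every $\theta\in(0,\beta)$,
$$\int_\theta^\beta J(\alpha)f(\alpha)\,d\alpha\ge0,\qquad J(\alpha)=2\alpha-4\psi(\alpha,\theta)=\min\Big\{2\alpha-\beta,\ \frac{(\alpha-\theta)^2}\alpha\Big\}.$$
Both $J$ and $f$ are non-decreasing on $[\theta,\beta]$. By Chebyshev's integral inequality, it suffices to show that $\int_\theta^\beta J\ge0$. Scale so that $\beta=1$.

- If $\theta\ge1/2$, then $J\ge0$.
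- If $1/3\le\theta<1/2$, the integral over $[\theta,1/2]$ is $-(1/2-\theta)^2\ge-1/36$. On $[1/2,1]$, we have $J\ge(\alpha-1/2)^2$, which contributes at least $1/24$.
- If $\theta<1/3$, use $J\ge2\alpha-1-(\alpha-1+2\theta)^+$. The integral is at least $\theta(1-\theta)-2\theta^2\ge0$.

*Tightness.* Take $n=1$, $g_1\equiv1$, and $\beta\in(1/2,1)$. Let $f(\alpha)=1+K(\alpha-1/2)^+$, with $K>0$ chosen to make $f$ a density. The revenue $xP(x)$ is concave in the share $x$, and its derivative vanishes at $x=1/2$. At this equilibrium, $W=U(1/2)\le\beta/2$ and $W^*=W+1/8$. Thus $W/W^*\le4\beta/(4\beta+1)$, which tends to $2/3$ as $\beta\downarrow1/2$. ∎

## Appendix H: Proofs of Lemma 5 and Theorem 2

Tildes denote quantities after the price change.

*Lemma 5(a).* Let $\phi=\tilde H-H$, and note that $M\ge\Lambda$. If $\phi(\tilde q_i)\ge0$, the claim follows from (2). Otherwise, let $(s_0,s_1)$ be the component of $\{\phi<0\}$ containing $\tilde q_i$, so that $\phi(s_0)=0$.

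There is $s_2\in(\tilde q_i,s_1)$ with $\tilde\Lambda(s_2)\le\Lambda(s_2)$. If $s_1=\infty$, any large $s_2$ works. If $s_1<\infty$, then $\phi$ must rise to zero, so $P(\tilde\Lambda)>P(\Lambda)$ somewhere in that interval.

Consider $j\ne i$ with $\tilde\lambda_j>0$ and $\tilde q_j\in(s_0,s_2)$. By (2),
$$H(q_j)\le p_j=\tilde H(\tilde q_j)<H(\tilde q_j).$$
Hence $q_j<\tilde q_j\le\bar q_j$ and $\tilde\lambda_j<\lambda_j$. In particular, $j$ is not counted in $\Lambda(s_2)$. For $s\in(s_0,\tilde q_i]$, it follows that
$$\tilde\Lambda(s)\le\tilde\lambda_i+\sum_{j:\,q_j<s_2,\ \bar q_j\ge s}\lambda_j+\Lambda(s_2)=\tilde\lambda_i+M(s).$$
Substituting this into $\tilde p_i\ge H(s_0)+\int_{s_0}^{\tilde q_i}P(\tilde\Lambda(s))\,ds$ proves (a).

*Lemma 5(b).* Let $m$ be the mass in question, and let $D=\{j\ne i:\tilde q_j>q_j\}$. These users, and all former subscribers of $D$, now choose from $D\cup\{i\}$. So $\tilde\lambda_i+\sum_D\tilde\lambda_j\ge m+\sum_D\lambda_j$. Since $\tilde\lambda_j<\lambda_j$ on $D$, we get $\tilde\lambda_i\ge m$.

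*Theorem 2.* At a pure NE, concavity and Lemma 1 give $\bar q_j\le q_j+\kappa_j\le2q_j$. Hence $M(s)\le\Lambda(s/2)$ and $\int U(M)\le2W$.

Take any shares $\lambda_i^\circ$ and levels $0\le q_i^\circ\le g_i(\lambda_i^\circ)$, and let $Y(s)=\sum_{i:\,q_i^\circ\ge s}\lambda_i^\circ$. By Lemma 5(a), every price below $\int_0^{q_i^\circ}P(\lambda_i^\circ/2+M)$ gives $\mathcal S_i$ a share of at least $\lambda_i^\circ/2$. The equilibrium conditions therefore yield
$$W\ge\sum_iR_i\ge\frac12\int_0^\infty Y\,P(Y/2+M)\,ds .$$
Considering separately $M\le Y/2$ and $M>Y/2$, we have $YP(Y)\le YP(Y/2+M)+2U(M)$. Thus
$$\int_0^\infty YP(Y)\,ds\le6W. \tag{12}$$
If $(\lambda^\circ,q^\circ)$ is the subscription equilibrium at some price vector, (2) shows that the left side is its total revenue. So $R^*\le6W$.

If the hazard rate is non-decreasing, $u\mapsto P(e^{-u})$ is concave. For a unit exponential variable $T$ and $x\in(0,1]$, Jensen's inequality gives $U(x)=x\,\mathbb E[P(xe^{-T})]\le xP(x/e)$. Applying (12) with $\lambda^\circ=\lambda^*/e$ and $q^\circ=q^*$ gives $W^*\le6eW$. ∎

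## Appendix I: Proof of Theorem 3

Scale so that $\beta=1$. Concave demand gives $P(x)\ge1-x$. Fix any price vector $p$, and let $W$ be its welfare. Then $\sum_j\lambda_jq_j\le2W$.

Let $m_j$ be the mass of subscribers of $\mathcal S_j$ with $\alpha\ge P(3/4)$. These users have $\alpha\ge1/4$, and $\sum_j(\lambda_j-m_j)\le1/4$. Let $R_j'$ and $R_j''$ be the revenues of $\mathcal S_j$ after it deviates to the prices $\bar q_j/16$ and $\bar q_j/8$, respectively.

*First deviation.* Suppose that $q_j<\bar q_j/2$ and that the new share is below $m_j/2$. By concavity, the QoS rises by at least $(\bar q_j-q_j)/2>\bar q_j/4$. All users counted in $m_j$ then strictly prefer the new offer, contrary to Lemma 5(b). Hence $m_j\bar q_j\le32R_j'+2\lambda_jq_j$ for every $j$. With $Q=\sum_jm_j\bar q_j$, this gives
$$Q\le32\sum_jR_j'+4W .$$

*Second deviation.* Suppose that the new share is below $\lambda_j^*/4$. Since $q_j^*>0$, concavity makes the new QoS at least $\bar q_j/2$. Also, $M(s)\le1/4+\sum_{k:\,\bar q_k\ge s}m_k$. Lemma 5(a) gives
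$$\frac{\bar q_j}8\ge\int_0^{\bar q_j/2}\Big(\frac34-M(s)\Big)ds\ge\frac{\bar q_j}4-Q .$$
Hence $\lambda_j^*\bar q_j\le32R_j''+8\lambda_j^*Q$ for every $j$. Summing,
$$W^*\le\sum_j\lambda_j^*\bar q_j\le32\sum_jR_j''+256\sum_jR_j'+32W .$$

The deviation prices do not depend on $p$. At a coarse correlated equilibrium, each of the two revenue sums therefore has expectation at most $\mathbb E[\sum_jR_j]\le\mathbb E[W]$. Thus $W^*\le320\,\mathbb E[W]$. ∎
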